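# Honest Crowds Break the Relaxation: A Sharp Threshold for the Finite-Sample Gap in Calibrated Forecast Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker who knows only that several experts are calibrated can guard against binary outcome sequences or against real conditional means. Somu separated the two resulting values with a five-day example. We determine when they separate for honest experts over a long horizon. Let the $T$ days be i.i.d., let $n$ experts report true conditional probabilities, and let every report have probability at least $1/m$, where $m\ge2$, $nm\ge T$ and $T/m\ge\log^{10}(nm)$. Set the calibration tolerance to a fixed multiple $k>1$ of the sampling error $\sqrt{(m-1)\log(nm)/(2T)}$. For classification, the two values agree up to $o(T)$ in every such environment if and only if $nm=T^{1+o(1)}$. Above this threshold the gap is linear already for a symmetric family of conditionally independent experts. We compute both limits for that family, and the gap per day can be arbitrarily close to $1/2$. For arbitrary forecasts with bins of at least $T/m$ days, we also bound the extra tolerance that lets binary sequences reproduce the continuous worst case up to $O(\sqrt T)$. When $\log(nm/T)\gg\log\log(nm)$, the extra tolerance needed in the worst case is $(1+o(1))\sqrt{(m-1)\log(nm/T)/(2T)}$.

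## 1 Calibration with a tolerance

Each of $n$ experts announces a probability for the outcome $y_t\in\{0,1\}$ on each of $T$ days. A *bin* $B$ is the set of days on which one expert makes one particular report $p_B$. For $\varepsilon\ge0$, put

$$P(\varepsilon)=\Big\{q\in[0,1]^T:\ \Big|\frac1{|B|}\sum_{t\in B}q_t-p_B\Big|\le\varepsilon\ \text{ for every bin }B\Big\},\qquad Z(\varepsilon)=P(\varepsilon)\cap\{0,1\}^T.$$

A rule $z$ chooses a mixed action for each observed profile of reports. Let $u_{t,y}(z)$ be its expected payoff on day $t$ under outcome $y$, and let

$$F(z,q)=\sum_t\big[(1-q_t)u_{t,0}(z)+q_tu_{t,1}(z)\big].$$

The action set is finite, and $C$ denotes the largest change in the payoff of an action when the outcome changes. When the feasible sets are nonempty, define

$$V_{\rm fin}(\varepsilon)=\max_z\min_{q\in Z(\varepsilon)}F(z,q),\qquad V_{\rm mean}(\varepsilon)=\max_z\min_{q\in P(\varepsilon)}F(z,q).\tag{1}$$

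Summing $q$ within profiles gives the count formulation of Somu [1].

We often use sign coordinates $x=2q-\mathbf 1$ and $Y=2y-\mathbf 1$. Under the classification payoff, which pays one for each correct prediction, a rule is a vector $z\in[-1,1]^T$ that is constant on profiles. It earns $(T+z\cdot x)/2$. Both values then lie in $[T/2,T]$.

Guo, Li, and Mu [2] define their benchmark as $V_{\rm fin}$ in their equation (3) and compute it as $V_{\rm mean}$ in their equation (7). Somu [1] showed that these can differ. His example is designed by hand, and he proved that its gap per day vanishes when a fixed exactly calibrated instance is replicated. This leaves open whether the identification is asymptotically correct for experts who observe signals and report truthfully, with a tolerance that accommodates sampling error.

The answer involves two scales. For $m\ge2$ with $nm\ge T$, write

$$N=\frac Tm,\qquad L=\log(nm),\qquad \Lambda=\log\frac{nm}T,\qquad \rho=\sqrt{\frac{m-1}T},$$

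$$\varepsilon_0=\rho\sqrt{L/2},\qquad \Delta=\rho\sqrt{\Lambda/2}.\tag{2}$$

Logarithms are natural. In what follows, $m$ bounds the number of reports of an expert, and $N$ is the corresponding bin size. The scale $\varepsilon_0$ bounds, asymptotically, the largest sampling error of honest experts. The scale $\Delta$ turns out to be the tolerance consumed by requiring outcomes to be binary.

Section 2 computes both values for a family of conditionally independent experts. Section 3 shows that no forecasts with large enough bins consume substantially more than $\Delta$. Section 4 combines these results into the threshold, and Section 5 compares them with the population benchmark of [2].

Limits are taken as $T\to\infty$, and "with high probability" means with probability tending to one. We use two classical inequalities. Let $\Sigma$ be a sum of independent centered variables bounded by $a$ in absolute value, with total variance $b^2$. Bernstein's inequality states that

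$$\Pr(|\Sigma|>h)\le2\exp\Big(-\frac{h^2}{2(b^2+ah/3)}\Big).$$

Kolmogorov's converse inequality [3, Lemma 8.1] states that for every $\gamma>0$ there is $c_\gamma>0$ such that, for $h>0$,

$$\Pr(\Sigma>h)\ge\exp\Big(-\frac{(1+\gamma)h^2}{2b^2}\Big)\qquad\text{whenever }\ \frac bh\le c_\gamma\ \text{ and }\ \frac{ah}{b^2}\le c_\gamma.\tag{3}$$

## 2 An honest crowd separates the two values

Fix an integer $m\ge2$ and $0<\delta<1/2$. Put $\beta=2\delta$ and

$$\beta_j=\beta\Big(1-\frac{2(j-1)}{m-1}\Big),\qquad j=1,\dots,m.$$

In the *jury model*, the days are independent and each $Y_t$ is a fair sign. Given $Y_t$, the experts receive independent signals $\sigma_{it}\in\{1,\dots,m\}$ with

$$\Pr(\sigma_{it}=j\mid Y_t)=\pi_{tj}:=\frac{1+\beta_jY_t}m.$$

An expert who receives $j$ reports the posterior probability $(1+\beta_j)/2$. This is a Bayesian environment in the sense of [2]. For $m=2$ it is Condorcet's jury with accuracy $1/2+\delta$.

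**Theorem 1 (Limit law for a jury).** *Consider the jury model with classification payoff. Suppose that*

$$N\ge L^{10},\qquad \frac{\Lambda}{\log L}\to\infty,\qquad \frac\delta\Delta\to s\in(0,\infty),\qquad \frac\varepsilon\Delta\to\kappa\in(1,\infty).$$

*Then $Z(\varepsilon)$ is nonempty with high probability. In probability,*

$$\frac{V_{\rm fin}(\varepsilon)}T\to\frac{1+\mu_{\rm fin}}2,\qquad \frac{V_{\rm mean}(\varepsilon)}T\to\frac{1+\mu_{\rm mean}}2,$$

*where*

$$\mu_{\rm fin}=\max\Big\{0,\ 1-\frac{\kappa-1}s\Big\},\qquad \mu_{\rm mean}=\begin{cases}\dfrac{s-\kappa}{s-1},&s>\kappa,\\[2mm] 0,&s\le\kappa.\end{cases}$$

*The limiting gap per day is positive exactly when $s>\kappa-1$. It is largest at $s=\kappa$, where it equals $1/(2\kappa)$.*

For example, take $m=2$, $n=T^2$ and $\delta=\varepsilon=\sqrt{2\log T/T}$. Then $s=\kappa=2$. The continuous value is that of a coin toss, while the finite value is $(3/4+o(1))T$. By Theorem 8 below, the realized outcomes pass this calibration test with high probability.

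The reason for the gap is that a binary sequence fluctuates from bin to bin, whereas a vector near $q=\frac12\mathbf 1$ hardly does. When bins greatly outnumber days, no binary sequence can keep all of its fluctuations below $\Delta$. Those fluctuations use up tolerance that the continuous adversary can spend on disagreeing with the crowd.

For the rest of this section assume the hypotheses of Theorem 1. Set

$$v=N(1-1/m),\qquad D=2N\Delta=\sqrt{2v\Lambda}.$$

We will repeatedly use

$$\sqrt{N\Lambda}\le D\le\sqrt{2NL},\qquad \beta N=(s+o(1))D,\qquad \beta=O(L^{-4}),\qquad T\le nm=Te^\Lambda=e^L.$$

For every fixed $c>0$, the quantity $e^{c\Lambda}$ eventually exceeds any fixed power of $L$.

Let $B_{ij}=\{t:\sigma_{it}=j\}$. Bernstein's inequality and a union bound give, with high probability,

$$\big||B_{ij}|-N\big|\le N/L\quad\text{for all }i,j.\tag{4}$$

For $x\in[-1,1]^T$ define

$$R_{ij}(x)=\sum_{t\in B_{ij}}(x_t-\beta_j),\qquad \mu(x)=\frac{x\cdot Y}T,\qquad \nu(x)=\frac{\|x\|_2}{\sqrt T}.$$

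The vector $x$ is calibrated exactly when $|R_{ij}(x)|\le2\varepsilon|B_{ij}|$ for all $i,j$. Under (4), the right side is $(\kappa+o(1))D$.

**Lemma 2 (Every sequence has a large residual).** *Fix $\eta\in(0,1)$. With high probability, every $x\in[-1,1]^T$ satisfies*

$$\max_{i,j}|R_{ij}(x)|\ge\big(s(1-\mu(x))+\nu(x)-\eta\big)D.$$

*Proof.* Condition on $Y$, and first fix $x$. Abbreviate $\mu=\mu(x)$ and $\nu=\nu(x)$, and let $\lambda=s(1-\mu)+\nu-\eta/2$, so that $\lambda\le2s+1$. Say that the bin $B_{ij}$ *passes* if $|R_{ij}(x)|\le\lambda D$ and $|B_{ij}|\le2N$. We bound the probability that all bins pass.

The symmetry $(Y,x,j)\mapsto(-Y,-x,m+1-j)$ lets us assume $\sum_tx_t\le0$. Put $\ell=\lceil m/L\rceil$. For $j\le\ell$ we have $j-1<m/L$ and $\beta_j=(1-O(1/L))\beta$.

Fix an expert $i$ and an index $j\le\ell$. Reveal $B_{i1},\dots,B_{i,j-1}$, and suppose that they pass. All estimates below are uniform in $x$, $Y$ and the revealed bins. The set $J$ of remaining days has at least $(1-2/L)T$ elements. With $m'=m-j+1$, each $t\in J$ belongs to $B_{ij}$ independently with probability

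$$\pi'_t=\frac{1+\beta_jY_t}{m'-Y_t\sum_{h<j}\beta_h}=\frac{1+\beta_jY_t+O(\beta/L)}{m'}.$$

Because the earlier bins pass,

$$\sum_{t\in J}x_t=\sum_tx_t-\sum_{h<j}\big(R_{ih}(x)+\beta_h|B_{ih}|\big)\le O(mD/L).$$

The conditional mean of $R_{ij}(x)$ is therefore

$$\frac1{m'}\Big(\sum_{t\in J}x_t+\beta_j\sum_{t\in J}Y_tx_t-\beta_j|J|+O(\beta T/L)\Big)\le-\big(s(1-\mu)-o(1)\big)D.\tag{5}$$

Its conditional variance is

$$b^2=\sum_{t\in J}\pi'_t(1-\pi'_t)(x_t-\beta_j)^2=(\nu^2+o(1))\,v.$$

Suppose $\nu\le\eta/4$. Since $b^2=o(D^2)$, Chebyshev's inequality shows that $R_{ij}(x)$ is at most its mean plus $\eta D/8$ with probability at least $1/2$. By (5), the bin then fails.

Suppose instead that $\nu>\eta/4$, and put $h=(\nu-\eta/8)D$. The bin fails if $R_{ij}(x)$ falls more than $h$ below its mean. The centered summands are bounded by $2$. Moreover $b/h\to0$, $h/b^2\to0$, and

$$\frac{h^2}{2b^2}\le\big((1-\eta/8)^2+o(1)\big)\Lambda.$$

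Apply (3), with $\gamma$ small in terms of $\eta$, to the negatives of the summands. In both cases, the conditional probability of failure is at least $e^{-(1-\eta/8)\Lambda}$ for large $T$.

The experts are independent given $Y$. Hence all bins pass with probability at most

$$\exp\big(-n\ell e^{-(1-\eta/8)\Lambda}\big)\le\exp\big(-Te^{\eta\Lambda/8}/L\big)\le e^{-TL^2}.$$

Now take a union bound over the at most $e^{2TL}$ vectors in $[-1,1]^T$ whose coordinates are multiples of $1/T$. Under (4), a bin can fail only through its residual. Replacing an arbitrary $x$ by a nearest grid vector changes each residual by at most $1$, and changes $\mu$ and $\nu$ by at most $1/T$. The lemma follows. $\square$

The next lemma shows that this bound is attained. Independent choices on most days leave only a few excessive residuals, and a short final block of days corrects them. Put $T_2=\lceil T/L^2\rceil$ and $T_1=T-T_2$.

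**Lemma 3 (Two-stage construction).** *Fix $\mu\in[0,1]$ and $\eta\in(0,1)$. Define $x^0$ and $\nu$ in either of two ways:*

*(a) $x^0=\mu Y$ and $\nu=\mu$;*

*(b) given $Y$, the $x^0_t$ are independent signs with means $\mu Y_t$, independent of the signals, and $\nu=1$.*

*There is a random vector $x$ with $x_t=x^0_t$ for $t\le T_1$ and $x_t\in\{-1,1\}$ for $t>T_1$ such that, with high probability,*

$$\max_{i,j}|R_{ij}(x)|\le\big(s(1-\mu)+\nu+2\eta\big)D.$$

*Proof.* Define

$$\xi_{ij}=\sum_{t\le T_1}\big(\mathbf 1\{\sigma_{it}=j\}-\pi_{tj}\big)x^0_t,\qquad\text{so that}\qquad\sum_j\xi_{ij}=0.$$

Given $Y$ and $x^0$, each $\xi_{ij}$ is a centered sum of independent terms, with variance at most $(1+o(1))\nu^2v$. Put $M=3\sqrt{NL}$. Bernstein's inequality gives

$$\Pr\big(|\xi_{ij}|>(\nu+\eta)D\big)\le2e^{-(1+\eta)\Lambda},\qquad \Pr(|\xi_{ij}|>M)\le2e^{-2L}.$$

Thus, with high probability, all $|\xi_{ij}|\le M$, and the number $K$ of pairs with $|\xi_{ij}|>(\nu+\eta)D$ is at most $Te^{-\eta\Lambda/2}$. Condition on the first $T_1$ days, and assume these two properties. If they fail, choose the remaining signs arbitrarily.

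For each $i$, clip the entries of $(\xi_{ij})_j$ to $[-(\nu+\eta)D,(\nu+\eta)D]$. The absolute value of the resulting sum is at most the total amount clipped. Move entries having the sign of this sum toward zero until the sum vanishes. If $b_{ij}$ is the total change in entry $j$, then

$$\sum_jb_{ij}=0,\qquad |\xi_{ij}+b_{ij}|\le(\nu+\eta)D,\qquad |b_{ij}|\le M,\qquad \sum_{i,j}|b_{ij}|\le2MK.\tag{6}$$

For $t>T_1$, put

$$h_t=\frac m{T_2}\sum_ib_{i,\sigma_{it}}.$$

Using fresh randomness on each day, let $x_t$ be a sign whose conditional mean is $h_t$ clipped to $[-1,1]$.

We first show that clipping is negligible. Given $Y_t$, the summands of $h_t$ are independent and bounded by $mM/T_2\le3L^{-5/2}$. By (6), the conditional mean of $h_t$ is $Y_tg$, where

$$g=\frac1{T_2}\sum_{i,j}\beta_jb_{ij},\qquad |g|\le\frac{2\beta MK}{T_2}=O(L^3e^{-\eta\Lambda/2})=o(1).$$

The same bound holds for the quantity $g_i$ obtained by omitting expert $i$ from this sum. The conditional variance of $h_t$ is at most

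$$\frac{m^2}{T_2^2}\cdot\frac2m\cdot2M^2K\le36L^5e^{-\eta\Lambda/2}\le L^{-3}.$$

Bernstein's inequality gives $\Pr(|h_t|>1)\le e^{-L^2}$. Since $|h_t|\le n\le e^L$, the expected total amount clipped over all days is $o(1)$.

Conditional independence of the signals gives

$$\mathbb E\big[\mathbf 1\{\sigma_{it}=j\}h_t\big]=\frac{b_{ij}}{T_2}+\frac{\beta_jg_i}m.$$

Consequently $\sum_{t>T_1}\mathbf 1\{\sigma_{it}=j\}x_t$ has mean $b_{ij}+o(D)$. Its terms are independent, with total variance at most $2N/L^2$. It therefore deviates from its mean by more than $\sqrt N=o(D)$ with probability at most $2e^{-L^2/5}$. A union bound covers all pairs $(i,j)$.

Finally, Chebyshev's inequality for the two sums $\sum_{t\le T_1}x_t^0$ and $\sum_{t\le T_1}Y_tx_t^0$ shows that, with high probability and uniformly in $j$,

$$\sum_{t\le T_1}\pi_{tj}x^0_t=\frac1m\sum_{t\le T_1}x^0_t+\frac{\beta_j}m\sum_{t\le T_1}Y_tx^0_t=\beta_jN\mu+o(D).$$

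Together with (4), these estimates give

$$R_{ij}(x)=\xi_{ij}+b_{ij}-\beta_jN(1-\mu)+o(D)$$

uniformly in $i,j$. Now apply (6). $\square$

*Proof of Theorem 1.* Consider the weighted majority rule $\hat Y_t=\operatorname{sign}\sum_i\beta_{\sigma_{it}}$. Given $Y_t$, the variables $Y_t\beta_{\sigma_{it}}$ lie in $[-\beta,\beta]$ and have mean $m^{-1}\sum_j\beta_j^2\ge\beta^2/3$. Hoeffding's inequality gives

$$\Pr(\hat Y_t\ne Y_t)\le e^{-n\beta^2/18}.\tag{7}$$

Since $n\beta^2\ge e^\Lambda$ for large $T$, we have $\hat Y=Y$ with high probability. This rule then earns $T(1+\mu(x))/2$ against $x$.

By Lemma 2, with high probability every calibrated $x$ satisfies

$$s(1-\mu(x))+\nu(x)\le\kappa+o(1).$$

A binary vector has $\nu(x)=1$, so $\mu(x)\ge1-(\kappa-1)/s-o(1)$. A real vector has $\nu(x)\ge\mu(x)$ by Cauchy–Schwarz. When $s>\kappa$, this gives $\mu(x)\ge(s-\kappa)/(s-1)-o(1)$. The better of majority voting and coin tossing proves both lower bounds.

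For the continuous upper bound, take any $\mu\in[0,1]$ with $s(1-\mu)+\mu<\kappa$. The infimum of such $\mu$ is $\mu_{\rm mean}$. Lemma 3(a), with small $\eta$, supplies a calibrated $x$ with $\|x\|_1\le\mu T+T_2$. No rule earns more than $(1+\mu+o(1))T/2$ against it.

For the finite upper bound, take any $\mu\in[0,1]$ with $s(1-\mu)+1<\kappa$. Such $\mu$ exist, and their infimum is $\mu_{\rm fin}$. Use Lemma 3(b). With high probability over the outcomes and signals, the binary vector $x$ is calibrated with conditional probability $1-o(1)$. In particular, $Z(\varepsilon)$ is nonempty. The conditional mean of $x_t$ is $\mu Y_t$ for $t\le T_1$. Thus every $z\in[-1,1]^T$ satisfies

$$\mathbb E[z\cdot x\mid Y,\sigma]\le\mu T+T_2.$$

Discarding the uncalibrated realizations changes this expectation by $o(T)$, uniformly in $z$. Each rule therefore earns at most $(1+\mu+o(1))T/2$ against some calibrated binary sequence.

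The difference $\mu_{\rm fin}-\mu_{\rm mean}$ equals $\mu_{\rm fin}$ for $s\le\kappa$, and equals $(\kappa-1)/(s(s-1))$ for $s\ge\kappa$. This proves the last two assertions. $\square$

## 3 Why no forecasts need a larger shift

We now allow arbitrary forecasts. The task is to round a real vector to a binary one while moving each bin average by little more than $\Delta$. A union bound after independent rounding produces the logarithm $L$. The following lemma replaces it by the logarithm of the largest squared column norm, and keeps the leading constant $\sqrt2$.

**Lemma 4 (Rounding).** *There is an absolute constant $L_0$ with the following property. Let $L\ge L_0$, $T\le e^L$ and $1\le Q\le e^L$. Suppose that at most $e^L$ vectors $a_i\in\mathbb R^T$ satisfy*

$$\|a_i\|_2\le1,\qquad a_{it}^2\le L^{-5},\qquad \sum_ia_{it}^2\le Q\qquad\text{for all }i,t.$$

*For every $x^0\in[-1,1]^T$ and any two vectors $c_1,c_2\in\mathbb R^T$, there is $x\in\{-1,1\}^T$ such that*

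$$\max_i|a_i\cdot(x-x^0)|\le\sqrt{2\log(QL^6)},\qquad |c_j\cdot(x-x^0)|\le3\|c_j\|_2\quad(j=1,2).$$

*Proof.* Put $\theta=\sqrt{2\log(QL^6)}$ and $H=8L$. For large $L$, we have $\theta^2\le4L$.

We construct a continuous martingale $x(\tau)$ starting from $x^0$. A coordinate is *active* until it reaches $\pm1$, and stays fixed afterward. Write $\langle\cdot\rangle$ for quadratic variation, and define

$$S_i=a_i\cdot(x-x^0),\qquad X_i^\pm=\exp\Big(\pm\theta S_i-\frac{\theta^2}2\langle S_i\rangle\Big),\qquad w_i=\frac{X_i^++X_i^-}{4LQ},\qquad \Phi_t=\sum_iw_ia_{it}^2.$$

Let $G$ be the restriction of $\sum_iw_ia_ia_i^\top$ to the active coordinates. Let $U=(I+G)^{-1}$ on those coordinates, extended by zero. With $W$ a standard Brownian motion, set

$$dx=U^{1/2}\,dW.$$

For a fixed active set, the variables $(x,(\langle S_i\rangle)_i)$ obey a stochastic differential equation with smooth coefficients. They remain bounded on $[0,H]$, because $U\preceq I$. The active set changes at most $T$ times, so the process is well defined.

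We need two properties of $U$. First, $(I+G)^{-1}\succeq I-G$ gives

$$U_{tt}\ge1-\Phi_t\qquad\text{for active }t.\tag{8}$$

Second, for any scalars $\gamma_i$ and $g=\sum_i\gamma_ia_i$,

$$g^\top Ug\le\sum_i\frac{\gamma_i^2}{w_i}.\tag{9}$$

To verify (9), put $f=Ug$. Then $\sum_iw_i(a_i\cdot f)^2\le g^\top Ug$, while $g^\top Ug=\sum_i\gamma_i(a_i\cdot f)$. Cauchy–Schwarz gives the claim.

Initially $\Phi_t\le1/(2L)$. Stop the process at the time $\zeta$ that is the smaller of $H$ and the first time some $\Phi_t$ reaches $1/L$. Up to this time, (8) and $U\preceq I$ imply, for every vector $c$,

$$d\langle c\cdot x\rangle\le\sum_{t\text{ active}}c_t^2\,d\tau\le\frac1{1-1/L}\sum_tc_t^2\,d\langle x_t\rangle.\tag{10}$$

We will also use the exponential inequality for continuous martingales [4, Chapter IV]. If the total quadratic variation is at most $b$, the probability of ever moving a distance $h$ from the starting point is at most $2e^{-h^2/(2b)}$.

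*Step 1: the process runs until time $H$.* We have $d\Phi_t=\theta\sum_i\gamma_i\,a_i\cdot dx$ with $|\gamma_i|\le w_ia_{it}^2$. By (9),

$$d\langle\Phi_t\rangle\le\theta^2\sum_iw_ia_{it}^4\,d\tau\le\theta^2L^{-5}\Phi_t\,d\tau\le4L^{-5}\,d\tau.$$

The total quadratic variation is at most $32L^{-4}$. Thus $\Phi_t$ rises by $1/(2L)$ with probability at most $2e^{-L^2/256}$.

*Step 2: all coordinates become signs.* By Itô's formula, $\cos(x_t)e^{\langle x_t\rangle/2}$ is a positive local martingale starting at most at $1$. If $\zeta=H$ and coordinate $t$ is still active, (8) gives $\langle x_t\rangle\ge H/2$. The local martingale then exceeds $e^{2L}/2$. This has probability at most $2e^{-2L}$.

*Step 3: each row accumulates little more than unit variance.* Itô's formula gives

$$\sum_ta_{it}^2\langle x_t\rangle=\sum_ta_{it}^2\big(x_t^2-(x_t^0)^2\big)-2\int\sum_ta_{it}^2x_t\,dx_t.$$

The first term on the right is at most $1$. The martingale term has quadratic variation at most $4H\sum_ta_{it}^4\le32L^{-4}$. Except with probability $2e^{-L^2/64}$, it stays within $1/L$ of zero. In that case (10) yields

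$$\langle S_i\rangle\le\frac{1+1/L}{1-1/L}\le1+\frac3L.\tag{11}$$

*Step 4: rows with large weight hardly move.* Fix $i$ and a sign. Whenever $X_i^\pm\ge QL^5$, we have $w_i\ge L^4/4$, so (9) gives $d\langle S_i\rangle\le4L^{-4}d\tau$. The martingale

$$\int\mathbf 1\{X_i^\pm\ge QL^5\}\,\theta\,dS_i$$

therefore has quadratic variation at most $128L^{-2}$. It stays in $[-1,1]$ except with probability $2e^{-L^2/256}$.

On each excursion of $X_i^\pm$ above $QL^5$, the increments of this martingale equal those of $\theta S_i$. Indeed, their difference has constant quadratic variation there. Since $X_i^\pm$ starts at $1$ and $\langle S_i\rangle$ is nondecreasing, it follows that

$$\log X_i^\pm\le\log(QL^5)+2\tag{12}$$

throughout.

The failure probabilities in these four steps sum to $O(e^{-L})$. Outside their union, $x(\zeta)$ is a sign vector. For $\log L\ge8$, (11) and (12) give

$$\theta|S_i|\le\log(QL^5)+2+\frac{\theta^2}2\Big(1+\frac3L\Big)\le\log(QL^5)+8+\frac{\theta^2}2\le\theta^2.$$

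Finally, $\mathbb E\langle x_t\rangle\le1$, so (10) gives $\mathbb E\big(c_j\cdot(x(\zeta)-x^0)\big)^2\le2\|c_j\|_2^2$. Each of the two additional requirements fails with probability at most $2/9$. All requirements therefore hold together with positive probability. $\square$

**Theorem 5 (Tolerance shift for arbitrary forecasts).** *There is an absolute constant $L_0$ such that the following holds. Let $m\ge2$ be real, and suppose $nm\ge T$, $L\ge L_0$ and $N\ge L^5$. Consider any forecasts of at most $n$ experts in which every bin has at least $N$ days. Put*

$$\Delta_+=\Delta+2\rho\sqrt{\log L}.$$

*If $P(\varepsilon)$ is nonempty, then $Z(\varepsilon+\Delta_+)$ is nonempty, and for every bounded finite-action payoff,*

$$V_{\rm fin}(\varepsilon+\Delta_+)\le V_{\rm mean}(\varepsilon)+2C\sqrt T.$$

*Proof.* There are at most $nm$ bins. For each of them define

$$a_B=\frac1\rho\Big(\frac{\mathbf 1_B}{|B|}-\frac{\mathbf 1}T\Big).$$

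Since $\rho^2=1/N-1/T\ge1/T$,

$$\|a_B\|_2^2=\frac{1/|B|-1/T}{\rho^2}\le1,\qquad a_{Bt}^2\le\rho^2\le L^{-5}.$$

Each day lies in one bin of a given expert. That expert therefore contributes at most

$$\rho^2+\frac m{\rho^2T^2}\le\frac2N$$

to any squared column norm. Lemma 4 applies with $Q=2n/N=2e^\Lambda$.

Fix a rule $z$, and let $q\in P(\varepsilon)$ minimize its payoff. Round $x^0=2q-\mathbf 1$, taking $c_1=\mathbf 1$ and $c_{2,t}=u_{t,1}(z)-u_{t,0}(z)$. Let $y'=(x+\mathbf 1)/2$. For every bin,

$$\Big|\frac1{|B|}\sum_{t\in B}(y'_t-q_t)\Big|\le\frac\rho2\sqrt{2\log(QL^6)}+\frac3{2\sqrt T}\le\Delta+\frac\rho2\Big(\sqrt{12\log L+2}+3\Big)\le\Delta_+$$

for large $L$. Hence $y'\in Z(\varepsilon+\Delta_+)$. Moreover,

$$F(z,y')\le F(z,q)+\tfrac32C\sqrt T.$$

Maximizing over $z$ completes the proof. $\square$

**Proposition 6 (The leading constant is optimal).** *Suppose $m\ge2$ is an integer, $N\ge L^{10}$ and $\Lambda/\log L\to\infty$. Then $\Delta_+=(1+o(1))\Delta$. For each fixed $\eta\in(0,1)$, the jury with $\delta=\varepsilon=2\Delta$ and classification payoff satisfies, with high probability,*

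$$V_{\rm fin}\big(\varepsilon+(1-\eta)\Delta\big)=V_{\rm mean}(\varepsilon)+(\eta/4+o(1))T.$$

*Proof.* The first assertion follows from (2). For the second, apply Theorem 1 with $s=2$, once with $\kappa=2$ and once with $\kappa=3-\eta$. $\square$

By (4), the bins of this jury have at least $(1-o(1))N$ days. That adjustment changes $\Delta_+$ only by a factor $1+o(1)$. Thus, in this range, conditionally independent honest experts require asymptotically the largest shift of any forecasts with the same number of experts and the same minimum bin size.

A shift in tolerance also bounds the gap at a common tolerance, provided that there is some slack.

**Corollary 7.** *Under the hypotheses of Theorem 5, suppose $P(\varepsilon_1)$ is nonempty and $\varepsilon\ge\varepsilon_1+\Delta_+$. Then*

$$0\le V_{\rm fin}(\varepsilon)-V_{\rm mean}(\varepsilon)\le\frac{\Delta_+}{\varepsilon-\varepsilon_1}\big(V_{\rm mean}(\varepsilon_1)-V_{\rm mean}(\varepsilon)\big)+2C\sqrt T.$$

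*Proof.* Put $\lambda=\Delta_+/(\varepsilon-\varepsilon_1)$. For a fixed rule, mix its worst vectors in $P(\varepsilon_1)$ and $P(\varepsilon)$ with weights $\lambda$ and $1-\lambda$. The mixture belongs to $P(\varepsilon-\Delta_+)$. Therefore

$$V_{\rm mean}(\varepsilon-\Delta_+)\le\lambda V_{\rm mean}(\varepsilon_1)+(1-\lambda)V_{\rm mean}(\varepsilon).$$

Apply Theorem 5 at tolerance $\varepsilon-\Delta_+$. $\square$

## 4 The threshold for honest experts

An *honest environment with parameters $(n,m)$* draws the days independently from a joint distribution of an outcome and at most $n$ reports. We require $\Pr(y=1\mid p_i)=p_i$ for every expert $i$. Each value that an expert can report must have probability at least $1/m$. The prior is arbitrary, as is the dependence among the experts. The environment may change with $T$.

**Theorem 8 (Sharp threshold).** *Let $m\ge2$ be an integer, and suppose*

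$$nm\ge T,\qquad N\ge L^{10},\qquad \sqrt{1-\frac{\log T}{\log(nm)}}\to r\in[0,1].$$

*Fix $k>1$, set $\varepsilon=k\varepsilon_0$, and use the classification payoff.*

*(a) In every sequence of honest environments with parameters $(n,m)$, with high probability the realized outcomes belong to $Z(\varepsilon)$ and*

$$V_{\rm fin}(\varepsilon)-V_{\rm mean}(\varepsilon)\le\Big(\frac12\min\Big\{1,\frac r{k-1}\Big\}+o(1)\Big)T.$$

*(b) If $r>0$, the jury with $\delta=\varepsilon$ is such an environment, and with high probability*

$$V_{\rm fin}(\varepsilon)-V_{\rm mean}(\varepsilon)=\Big(\frac r{2k}+o(1)\Big)T.$$

*Consequently the gap is $o(T)$ in probability for all these environments if and only if $nm=T^{1+o(1)}$.*

*Proof.* Note that $\Delta/\varepsilon_0\to r$. There are at most $nm=e^L$ possible bins. By Bernstein's inequality, with high probability every report of probability $\pi$ occurs on at least $(1-1/L)\pi T$ days.

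Let $\bar p=\Pr(y=1)$. For a report $p$ of probability $\pi$, with bin $B$, define

$$X_t=\mathbf 1\{t\in B\}(y_t-p)-\pi(y_t-\bar p).$$

These variables are independent, centered by honesty, and bounded by $2$. Their variance is

$$\pi(1-2\pi)p(1-p)+\pi^2\bar p(1-\bar p)\le\frac{\pi^2(m-1)}4.$$

For $\pi\le1/2$, the left side is at most $\pi(1-\pi)/4$, and we use $\pi\ge1/m$. For $\pi>1/2$, it is at most $\pi^2/4$.

Since $\varepsilon_0\to0$, Bernstein's inequality gives, for fixed $\eta>0$,

$$\Pr\Big(\Big|\sum_tX_t\Big|>(1+\eta)\pi T\varepsilon_0\Big)\le2\exp\big(-((1+\eta)^2-o(1))L\big).$$

This is small enough for a union bound. Also $T^{-1}\sum_t(y_t-\bar p)=o(\varepsilon_0)$ with high probability. Hence, with high probability, the realized outcomes belong to $Z(\varepsilon_1)$ for $\varepsilon_1=(1+2\eta)\varepsilon_0$. Choose $\eta$ so small that $\varepsilon_1<\varepsilon$.

Use Corollary 7 with $m/(1-1/L)$ in place of $m$. The corresponding shift satisfies $\Delta_+/\varepsilon_0\to r$. If $\Delta_+\le\varepsilon-\varepsilon_1$, the corollary bounds the gap by

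$$\Big(\frac r{2(k-1-2\eta)}+o(1)\Big)T,$$

because both continuous values lie in $[T/2,T]$. Otherwise this bound follows from the trivial bound $T/2$, which always holds. Letting $\eta\downarrow0$ proves (a).

If $r>0$, then $\Lambda/\log L\to\infty$. Theorem 1 with $s=\kappa=k/r$ proves (b). $\square$

For two-report experts with $n=\lceil T^a\rceil$ and $a>1$, the jury's gap per day tends to $\sqrt{1-1/a}/(2k)$. Taking $a$ large and $k$ close to $1$ brings it arbitrarily close to the maximum $1/2$.

The threshold counts bins, so the experts need not outnumber the days. For any $0<c<1$, a jury of $\lceil T^c\rceil$ experts with $\lceil T^{1-c/2}\rceil$ reports each already has a linear gap.

## 5 A repair through the population benchmark

Equation (10) of [2] defines a third value, in which calibration is imposed under the population distribution. For the jury with classification payoff, it is

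$$V_{\rm pop}(\varepsilon)=T\max_z\min_f\frac{1+\mathbb E[zf]}2.$$

Here $z$ and $f$ map one day's signal profile into $[-1,1]$, and $f$ must satisfy $|\mathbb E[f\mid\sigma_i=j]-\beta_j|\le2\varepsilon$ for all $i,j$.

**Proposition 9.** *Under the hypotheses of Theorem 1, but allowing any $\kappa>0$,*

$$\frac{V_{\rm pop}(\varepsilon)}T\to\frac12+\frac12\max\Big\{0,1-\frac\kappa s\Big\}.$$

*Hence, for $\kappa>1$, with high probability*

$$V_{\rm fin}(\varepsilon)=V_{\rm pop}(\varepsilon-\Delta)+o(T).$$

*Proof.* Put $\mu=\max\{0,1-\varepsilon/\delta\}$. The function $f=\mu\,\mathbb E[Y\mid\sigma]$ is feasible and bounded by $\mu$. This proves the upper bound.

For the lower bound, let $\ell=\lceil m/L\rceil$ and

$$g=\frac m{2\ell\beta n}\sum_i\big(\mathbf 1\{\sigma_i\le\ell\}-\mathbf 1\{\sigma_i>m-\ell\}\big).$$

Given $Y$, this variable has mean $(1+o(1))Y$ and variance at most $L/(n\beta^2)=o(1)$. Thus $\mathbb E|g-Y|\to0$. Summing the constraints for the bins that occur in $g$ shows that every feasible $f$ satisfies

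$$\mathbb E[gf]\ge1-\kappa/s-o(1).$$

By (7), the majority rule also has $\mathbb E|\hat Y-Y|\to0$. The better of majority voting and coin tossing therefore attains the limit. The last assertion follows from Theorem 1. $\square$

For $s>\kappa>1$, the three limits are strictly ordered: the population value is smallest, the continuous sample value is next, and the finite value is largest. In the jury model, the population program recovers the finite value once its tolerance is reduced by $\Delta$. We do not claim this identity for other environments.

## 6 Context, verification, and status

The distinction between the two values is due to Somu [1], and the benchmarks come from Guo, Li, and Mu [2]. The results here concern the finite-sequence identification in [2]. They do not contradict its linear program or its population results. Wang and Yang [5] treat a different integrality gap, in which the outcomes are held fixed.

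The link between discrepancy and rounding goes back to Lovász, Spencer, and Vesztergombi [6]. For bounded $m$, Spencer's theorem [7] gives the order of $\Delta$ without its constant. For general bins, the Beck–Fiala bound of Guo, Fang, and Lu [8] gives a count error of $O(\sqrt n)$. A bound of Harris and Srinivasan, recalled in [9], gives $O(\sqrt{N\log n})$ for bins of size $N$. Neither of these yields the logarithm $\log(n/N)$ with the constant needed in Theorem 5.

Rounding by a random walk in the cube is due to Bansal [10] and to Lovett and Meka [11]. Controlling, for each column, the weight of the dangerous rows that meet it is an idea of Bansal and Jiang [12]. Lemma 4 implements that idea with the covariance $(I+G)^{-1}$, which keeps every active coordinate moving at almost unit speed. This is what preserves the constant.

The counting in Lemma 2 parallels first-moment bounds for the symmetric binary perceptron [13]. Chandrasekaran and Vempala [14] found the scale $\sqrt{\log(\text{constraints}/\text{variables})}$ for integer feasibility of random polytopes. Correcting violated constraints on a fresh block of coordinates, as in Lemma 3, follows Kim and Roche [15]. See [16] for discrepancy algorithms in that setting.

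The contributions claimed here are the limit law, the sharp tolerance shift with its rounding lemma, and the threshold for honest experts. The proofs use the stated concentration inequalities and standard stochastic calculus, and no step relies on computation. The note has not been peer reviewed.

Two limitations remain. Bins must have at least polylogarithmic size, and the exponents $5$ and $10$ have not been optimized. Also, although the threshold and the leading term of the shift are sharp, Theorem 8 only places the largest limiting gap per day between $r/(2k)$ and $\frac12\min\{1,r/(k-1)\}$. We do not know whether dependent honest experts can exceed the lower value.
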